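# Sharp Error Propagation for Deep Fictitious Play in Continuous Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep fictitious play solves mean field games (MFGs) with continuous states and actions by repeatedly learning a best response, an average policy and a model of the population. We determine how the corresponding errors $\epsilon_{br},\epsilon_{sl},\epsilon_{cnf}$ propagate. For monotone, non-stationary MFGs with noisy dynamics and a strongly convex action cost, the worst-case exploitability after $k$ iterations is of order
$$
\frac1k\Big(1+\sum_{i=2}^k\big[\epsilon_{br}^i+(\epsilon_{sl}^{i-1})^2+(\epsilon_{cnf}^{i-1})^2\big]\Big)+\epsilon_{sl}^k .
$$
The upper and lower bounds match for every schedule of errors in $[0,1]$. We use no potential structure, entropy regularization, weak coupling or concavity in the state. Compared with the bound stated by Magnino et al. (2025), this removes a factor $i$ on the best-response errors, squares the other accumulated errors and removes a logarithm. We also show that their bound fails under Lipschitz assumptions alone.

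## 1 Introduction

Mean field games (Lasry and Lions, 2007; Huang et al., 2006) describe a large population through one representative agent and a flow of distributions. A standard way to find an equilibrium is Fictitious Play (FP), in which the agent repeatedly responds to the average of past behavior (Brown, 1951; Cardaliaguet and Hadikhanloo, 2017). In continuous spaces, every step of FP must be approximated. The DEDA-FP algorithm of Magnino et al. (2025) uses deep reinforcement learning (RL) for the best response, supervised learning for the average policy, and a conditional normalizing flow for the population.

Their Theorem 1 bounds the exploitability at iteration $k$ by an initialization term plus
$$
\frac1k\sum_{i=1}^{k-1}\Big[(i+1)\epsilon_{br}^{i+1}+C_1(\epsilon_{sl}^{i+1}+\epsilon_{cnf}^{i+1})+\frac{C_2}{i}\Big]. \tag{1}
$$
If the RL solver has a fixed accuracy, (1) grows linearly in $k$. It does not tend to zero even when $\epsilon_{br}^i=1/i$. We show that this amplification does not occur in a broad class of continuous MFGs, and we identify the accuracy that each learner needs.

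> **Contributions.**
>
> - **Upper bound.** Theorem 1 proves the bound in the abstract with explicit constants, polynomial in the horizon and the action dimension. Errors of fixed size produce a floor of order $\epsilon_{br}+\epsilon_{sl}+\epsilon_{cnf}^2$. The theorem also controls the last best response and the distance to the equilibrium flow.
> - **Matching lower bound.** Theorem 2 shows that one fixed game attains the bound, up to a constant, for every error schedule and at every iteration.
> - **Smoothness without regularization.** The main tool is that noise and a strongly convex action cost make the optimal value a $C^{1,1}$ function of the state reward (Lemma 2). Optimal policies may still be discontinuous.
> - **Need for structure.** Our hypotheses are more restrictive than the two Lipschitz assumptions under which (1) is stated. Proposition 3 shows that (1) is false under those assumptions, even for a monotone game with a unique equilibrium.

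### 1.1 Related Work

**Exact FP.** For finite monotone MFGs, Hadikhanloo and Silva (2019) prove convergence. Perrin et al. (2020) obtain the rate $1/t$ in continuous learning time, and our use of monotonicity follows theirs. Discrete rates are known for potential games (Geist et al., 2022; Lavigne and Pfeiffer, 2023) and for a class of non-potential PDE models (Yu et al., 2024).

For monotone variational inequalities, Hough (2026) proves convergence of the analogous Frank–Wolfe iteration. Chen and Mazumdar (2024) obtain rates with a smoothed oracle. Harks (2026) obtains the rate $1/k$ on polytopes under a coercivity condition, with instance-dependent constants and an extension to inexact oracles. Monotonicity alone allows arbitrarily slow polynomial rates (Abernethy et al., 2026).

**Inexact FP.** Elie et al. (2020) introduced the error analysis on which (1) is based. The closest recent work we know is Dianetti et al. (2026), on entropy-regularized MFGs of optimal stopping. They prove the rate $1/k$ for exact FP and also treat inexact responses. When the ratio $\rho$ of coupling strength to temperature exceeds one, their sufficient condition for accuracy $\delta$ at iteration $k$ asks for a response error of order $\delta\rho^{-(k-i)}/i$ at iteration $i$. Their model differs from ours, and its smoothness comes from the regularizer.

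| Work | Setting | Regularizer | Exact rate | Effect of errors |
|---|---|---|---|---|
| **This paper** | continuous spaces | none | $\Theta(1/k)$ | all three errors, matching bounds |
| Perrin et al. (2020) | finite spaces, continuous learning time | none | $O(1/t)$ | exact responses |
| Magnino et al. (2025) | continuous spaces | none | $O(\log k/k)$ stated | (1) stated |
| Dianetti et al. (2026) | optimal stopping | entropy | $O(1/k)$ | exponentially small tolerances if $\rho>1$ |

*Table 1: Guarantees for FP in MFGs without a potential.*

**Techniques.** Lemma 1 draws on two ideas from the stability theory of optimal transport. One is to control a monotone map by integrating its divergence (Chazal et al., 2010; see Ford, 2026, for recent results). The other is to regularize a maximum so that its second derivative becomes a variance (e.g. Delalande, 2022). Lemma 3 is a form of the classical duality between smoothness and strong convexity. Our counterexamples use cycling, as does the example of Shapley (1964).

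## 2 Non-stationary continuous MFGs

**Notations.** The state space $\mathcal X\subseteq\mathbb R^d$ is Borel. The action space $\mathcal A\subset\mathbb R^n$ is compact and convex with nonempty interior, and $|a|\le R$ on $\mathcal A$. Time runs over $t=0,\dots,N_T$, with $N_T\ge1$.

Fix $p\in[1,\infty]$ and set $\|m\|=\max\{\|m\|_{L^1},\|m\|_{L^p}\}$. The choice $p=1$ suits nonlocal interactions, and larger $p$ allows dependence on the local density. A *flow* is a sequence $\mu=(\mu_t)$ of probability densities on $\mathcal X$ with finite norm. For sequences, $\|m\|=\max_t\|m_t\|$.

Let $\mathcal V$ be the space of sequences $v=(v_t)$ of bounded Borel functions on $\mathcal X$, and put
$$
\langle v,m\rangle=\sum_t\int v_tm_t,\qquad \|v_t\|_*=\sup_{\|m\|\le1}\int v_tm,\qquad \|v\|_*=\sum_t\|v_t\|_* .
$$
With $p'$ the conjugate exponent, $\|v_t\|_*\le\min\{\|v_t\|_{L^\infty},\|v_t\|_{L^{p'}}\}$. Hence $\|m\|=\sup\{\langle v,m\rangle:\|v\|_*\le1\}$.

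**Dynamics.** The initial state has density $\mu_0$, and
$$
x_{t+1}\sim P_t\big(\cdot\mid b_t(x_t)+B_ta_t\big). \tag{2}
$$
Here $b_t:\mathcal X\to\mathbb R^d$ is Borel, $B_t$ is a $d\times n$ matrix, and $P_t(\cdot|y)$, $y\in\mathbb R^d$, is a Borel family of densities on $\mathcal X$. The basic case is $x_{t+1}=b_t(x_t)+B_ta_t+\varepsilon_t$ with independent noise. We write $P_t\psi(y)=\int\psi(x)P_t(x|y)\,dx$.

**Policies.** A policy $\pi$ is a sequence of Borel kernels $\pi_t(da|x)$. It generates a flow $\mu^\pi$ through (2).

**Rewards.** The one-step reward is $f_t(x,\mu_t)-\ell_t(a)$. With $f(\mu)=(f_t(\cdot,\mu_t))_t$ and $c(\pi)=\mathbb E^\pi\sum_t\ell_t(a_t)$, the total reward against a flow $\mu$ is
$$
J(\pi,\mu)=\langle f(\mu),\mu^\pi\rangle-c(\pi).
$$

**Nash equilibrium.** We measure the quality of a policy by the gain from deviating.

**Definition 1.** The *exploitability* of $\pi$ is $\mathcal E(\pi)=\sup_{\pi'}J(\pi',\mu^\pi)-J(\pi,\mu^\pi)$. The pair $(\mu^\pi,\pi)$ is a *mean-field Nash equilibrium* if $\mathcal E(\pi)=0$.

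## 3 DEDA-FP with inexact steps

The algorithm starts from a flow $\bar G_0$. Iteration $k\ge1$ has three steps.

1. Compute an approximate best response $\pi_k^*$ to $\bar G_{k-1}$.
2. Add the state-action laws of $\pi_k^*$ to a buffer with weight $\gamma_k$, multiplying the old content by $1-\gamma_k$. Fit a policy $\bar\pi_k$ to the buffer.
3. Fit a flow $\bar G_k$ to $\mu^{\bar\pi_k}$.

We always take $\gamma_1=1$. DEDA-FP is the case $\gamma_k=1/k$. A *run* is any sequence $(\pi_k^*,\bar\pi_k,\bar G_k)$. Our bounds hold for every run, so they apply pathwise to randomized learners.

The target of step 2 is the conditional law $\Pi_k$ of the action given time and state under the exact buffer law. This is the occupancy-weighted average of $\pi_1^*,\dots,\pi_k^*$. Since (2) is linear in the state-action law, induction on $t$ shows that $\Pi_k$ generates exactly the laws in the buffer. Thus $\bar\mu_k:=\mu^{\Pi_k}$ and $c(\Pi_k)$ satisfy
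$$
\bar\mu_k=(1-\gamma_k)\bar\mu_{k-1}+\gamma_k\mu^{\pi_k^*},\qquad c(\Pi_k)=(1-\gamma_k)c(\Pi_{k-1})+\gamma_kc(\pi_k^*). \tag{3}
$$

## 4 On the sharp convergence of DEDA-FP

Fix a distance $\mathsf d$ on flows. Magnino et al. use $d_{N_T}(\mu,\mu')=\max_tW_1(\mu_t,\mu'_t)$. The **error sources** are as follows.

1. **Best response error:** $\epsilon_{br}^k=\sup_\pi J(\pi,\bar G_{k-1})-J(\pi_k^*,\bar G_{k-1})$.
2. **Average policy error:** $\epsilon_{sl}^k=\max_t\int W_1\big(\bar\pi_{k,t}(\cdot|x),\Pi_{k,t}(\cdot|x)\big)\,\bar\mu_{k,t}(x)\,dx$.
3. **Distribution error:** $\epsilon_{cnf}^k=\mathsf d(\bar G_k,\mu^{\bar\pi_k})$.

The second error includes the effect of finite sampling and is measured on the training distribution. The distance $d_\Pi$ of Magnino et al. integrates against Lebesgue measure instead. It dominates $\epsilon_{sl}^k$ up to a constant when $\mu_0$ and the transition densities are uniformly bounded.

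**Assumption 1 (Noise).** There are $\kappa>0$ and $H\ge1$ such that $\|\mu_0\|\le H$, $\|P_t(\cdot|y)\|\le H$, and the following hold for all $t<N_T$, $y\in\mathbb R^d$ and $u\in\mathbb R^n$.

- (a) $\|P_t(\cdot|y+B_tu)-P_t(\cdot|y)\|\le\kappa|u|$.
- (b) Let $x$ have law $\mu_0$ if $t=0$ and law $P_{t-1}(\cdot|y)$ otherwise. Then $Z=b_t(x)$ satisfies, for every bounded Borel $\varphi$,
$$
|\mathbb E\varphi(Z+B_tu)-\mathbb E\varphi(Z)|\le\kappa|u|\sup|\varphi|. \tag{4}
$$

**Assumption 2 (Action cost).** Each $\ell_t$ is $L_\ell$-Lipschitz and $\lambda$-strongly convex on $\mathcal A$, with $\lambda>0$.

**Assumption 3 (Monotone Lipschitz coupling).** For all flows $\mu,\mu'$, we have $f(\mu)\in\mathcal V$ and
$$
\langle f(\mu)-f(\mu'),\mu-\mu'\rangle\le0,\qquad \|f(\mu)-f(\mu')\|_*\le L\min\{\|\mu-\mu'\|,\mathsf d(\mu,\mu')\}.
$$

Appendix A gives classes of examples. We need neither continuity nor concavity of $f_t$ in $x$, and $L$ may be arbitrarily large.

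Let $F=\sup_\pi\|f(\mu^\pi)\|_*$, which is finite because $\|\mu^\pi\|\le H$. Define
$$
M=\frac{nN_T(1+\kappa R)\kappa^2H^2}{\lambda},\qquad \chi=ML,\qquad \Lambda=2+16\chi^2,\qquad L_{MF}=N_T\kappa H,
$$
$$
\Omega=2HF+2(N_T+1)RL_\ell,\qquad C_{sl}=(F+2HL)L_{MF}+(N_T+1)L_\ell(1+RL_{MF}).
$$
The errors accumulate only through
$$
\xi_k=2\epsilon_{br}^k+ML^2\big(L_{MF}\,\epsilon_{sl}^{k-1}+\epsilon_{cnf}^{k-1}\big)^2,\qquad k\ge2 .
$$

**Theorem 1 (Convergence to an approximate Nash equilibrium).** *Under Assumptions 1–3, an equilibrium exists and all equilibria have the same flow $\mu^*$. For a run with $\gamma_k=1/k$, let $e_k^{\rm true}=\mathcal E(\bar\pi_k)$ and*
$$
\mathcal B_k=\frac{\Lambda}{k}\Big(\Omega+\sum_{i=2}^k\xi_i\Big).
$$
*Then, for every $k\ge1$:*

- *(i) $e_k^{\rm true}\le\mathcal B_k+C_{sl}\,\epsilon_{sl}^k$;*
- *(ii) $\mathcal E(\pi_{k+1}^*)\le2(1+\chi)^2(\mathcal B_k+\xi_{k+1})$;*
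- *(iii) $\|\bar\mu_k-\mu^*\|^2\le4M\mathcal B_k$.*

*If instead $\gamma_k=\gamma\in(0,1/\Lambda]$ for all $k\ge2$, then (i)–(iii) hold with*
$$
\mathcal B_k=2\Omega(1-\gamma)^{k-1}+\Lambda\gamma\sum_{i=2}^k(1-\gamma)^{k-i}\xi_i .
$$

The error $\epsilon_{br}^1$ does not appear, so the buffer may be seeded with an arbitrary policy.

The squares have a direct meaning for training. If $\mathsf d(\mu,\mu')=\max_t\|\mu_t-\mu'_t\|_{L^1}$, Pinsker's and Jensen's inequalities give
$$
(\epsilon_{cnf}^k)^2\le2\max_t\mathrm{KL}(\mu_t^{\bar\pi_k}\,\|\,\bar G_{k,t}),\qquad
(\epsilon_{sl}^k)^2\le2R^2\max_t\mathbb E_{x\sim\bar\mu_{k,t}}\mathrm{KL}\big(\Pi_{k,t}(\cdot|x)\,\|\,\bar\pi_{k,t}(\cdot|x)\big).
$$
These divergences are excess negative log-likelihoods. So $\xi_k$ is bounded linearly by the excess population losses of the three learners.

For sequences $\beta,\sigma,\eta$, put
$$
\mathcal R_k(\beta,\sigma,\eta)=\frac1k\Big(1+\sum_{i=2}^k(\beta_i+\sigma_{i-1}^2+\eta_{i-1}^2)\Big)+\sigma_k .
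$$
Theorem 1(i) gives $e_k^{\rm true}\le C\,\mathcal R_k(\epsilon_{br},\epsilon_{sl},\epsilon_{cnf})$. The next result shows that this is the exact order.

**Theorem 2 (Matching lower bound).** *Let $\gamma_k=1/k$ and $\mathsf d=d_{N_T}$.*

*(a) There is a game satisfying Assumptions 1–3 with the following property. For all sequences $\beta,\sigma,\eta$ in $[0,1]$, some run satisfies, for every $k\ge1$,*
$$
\epsilon_{br}^k\le\beta_k,\quad\epsilon_{sl}^k\le\sigma_k,\quad\epsilon_{cnf}^k\le\eta_k,\qquad e_k^{\rm true}\ge\tfrac1{600}\,\mathcal R_k(\beta,\sigma,\eta).
$$

*(b) For every $\vartheta\ge1$ there is a game satisfying Assumptions 1–3 with $\chi=768\vartheta$ and the following property. For every sufficiently small $\beta>0$, some run has $\epsilon_{br}^k\le\beta$, no other errors, and $\liminf_ke_k^{\rm true}\ge(1+\vartheta^2)\beta$.*

Part (b) shows that the order $\chi^2$ of $\Lambda$ is optimal. By part (a) and Theorem 1, tolerances in $[0,1]$ guarantee $e_k^{\rm true}\to0$ throughout our class **if and only if** $\sigma_k\to0$ and $\frac1k\sum_{i\le k}(\beta_i+\eta_i^2)\to0$.

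Theorem 1 is proved in Appendix B and Theorem 2 in Appendix C.

## 5 Examples

Throughout this section $\gamma_k=1/k$. The proofs are in Appendix C.

### 5.1 Planar games

**Environment.** Identify $\mathcal X=\mathbb R^2$ with $\mathbb C$, and let $N_T=1$. The action space is the closed unit disc. The dynamics are $x_1=x_0+a_0+\varepsilon$, where $x_0$ and $\varepsilon$ are independent and uniform on the unit disc. Let $T$ be the projection onto the centered disc of radius $4$. For $\zeta\in\mathbb C$, the reward at both times is
$$
T(x)\cdot\Big(\zeta\int T\,d\mu\Big)-\ell(a), \tag{5}
$$
where the dot is the Euclidean inner product.

**Results.** These games prove Theorem 2. They also show that monotonicity, strong convexity and Assumption 1(b) cannot be dropped.

**Proposition 3.** *Each game below has a unique equilibrium, up to null sets. Each satisfies the two assumptions of Magnino et al.: $J$ is Lipschitz in the flow for $d_{N_T}$, and $\pi\mapsto\mu^\pi$ is Lipschitz from $d_\Pi$ to $d_{N_T}$. Each has an error-free run with the stated lower bound for all $k\ge1$.*

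- *(a) For $\zeta=2+2\mathrm i$ and $\ell=|a|^2/2$, we have $e_k^{\rm true}\ge1/4$. Among Assumptions 1–3, only monotonicity fails.*
- *(b) For $\zeta=\mathrm i$ and $\ell=|a|^6/6$, we have $e_k^{\rm true}\ge\frac56k^{-3/4}$. Only strong convexity fails.*
- *(c) Modify (b) by taking $x_1=a_0+\varepsilon$, adding $|a|^2/2$ to $\ell$ and adding $|T(x)|^2/2$ to $f$. Then $e_k^{\rm true}\ge\frac56k^{-3/4}$. Only Assumption 1(b) fails.*

Magnino et al. write their initialization term as $C_0e_0^{\rm cnf}$. We read $e_0^{\rm cnf}$ as the initial distribution error, which is zero in these runs. Their theorem then predicts $O(\log k/k)$, as does their Lemma 1 independently of this reading. Each of the three games contradicts that prediction.

### 5.2 Beach Bar Problem

**Environment.** This is the first benchmark of Magnino et al. Here $\mathcal X=[0,1]$, $\mathcal A=[-0.3,0.3]$, $\mu_0$ is uniform, and $x_{t+1}=x_t+a_t+\varepsilon_t$ with $\varepsilon_t$ uniform on $[-0.1,0.1]$. We take the boundary rule to be reflection, so that densities exist. The reward is $-C_1|x-x_{\rm bar}|^2-C_2\mu(x)-C_3a^2$, with $C_1,C_2\ge0$ and $C_3>0$.

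**Results.** The local interaction calls for $p>1$, and then the uniform noise violates Assumption 1(a). A one-dimensional refinement of the proof covers this case.

**Proposition 4.** *Suppose that each $\bar G_k$ has bounded densities, and let $\mathsf d(\mu,\mu')=\max_t\|\mu_t-\mu_t'\|_{L^2}$. There is $C$, depending only on the game, such that*
$$
e_k^{\rm true}\le\frac Ck\Big(1+\sum_{i=2}^k\big[\epsilon_{br}^i+\epsilon_{sl}^{i-1}+(\epsilon_{cnf}^{i-1})^2\big]\Big)+C\epsilon_{sl}^k .
$$

## 6 Conclusion and Limitations

**Conclusions.** Under Assumptions 1–3, DEDA-FP averages its learning errors with no factor that grows with the iteration count. Its worst-case exploitability has order $\mathcal R_k$ for every error schedule in $[0,1]$. The stability comes from the noise and the action cost already present in the model.

**Limitations and future work.** Our transitions do not depend on the mean field, and our rewards separate the action from the state and the population. The results therefore do not cover the linear-quadratic and market benchmarks of Magnino et al. The walls of their four-room example are also outside our setting. We take the three errors as given and do not analyze network training. We do not claim optimality for parts (ii) and (iii) of Theorem 1, or for the dependence of $M$ on $n$ and $N_T$.

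## Appendix A. Model Assumptions

**Noise.** A density $\rho$ of bounded variation satisfies $\|\rho(\cdot-u)-\rho\|_{L^1}\le|D\rho|(\mathbb R^d)\,|u|$. So the dynamics $x_{t+1}=x_t+B_ta_t+\varepsilon_t$ satisfy Assumption 1 with $p=H=1$ whenever $\mu_0$ and the noise have such densities. This includes Gaussian noise and uniform noise on a box or ball, also with reflection in a box. If $B_t=I$ and both laws are Gaussian with covariance $s^2I$, one can take $\kappa=1/s$ in every dimension.

The drift may be nonlinear. It suffices that $b_t$ be a $C^2$ diffeomorphism with $Db_t^{-1}$ and $\nabla\log|\det Db_t^{-1}|$ bounded, since change of variables then preserves the bound on the variation. For $p=\infty$, assume in addition that $\mu_0$ is bounded and the noise density is Lipschitz.

**Nonlocal couplings.** Let $\mathcal X$ be bounded, and let $f$ be bounded and monotone with $|f_t(x,m)-f_t(x,m')|\le L_0W_1(m,m')$. Then Assumption 3 holds with $p=1$, $\mathsf d=d_{N_T}$ and $L=(N_T+1)L_0\max\{1,\operatorname{diam}\mathcal X\}$.

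**Local couplings.** Let $f_t(x,m)=r_t(x)-\varphi(m(x))$, with $r_t$ bounded Borel and $\varphi$ nondecreasing and Lipschitz on $[0,\infty)$. Examples are $\varphi(s)=s$ and $\varphi(s)=\log(s+s_0)$ with $s_0>0$. Then Assumption 3 holds with $p=\infty$, $\mathsf d(\mu,\mu')=\max_t\|\mu_t-\mu'_t\|_{L^1}$ and $L=(N_T+1)\operatorname{Lip}\varphi$.

## Appendix B. Proof of the convergence of DEDA-FP

For $v\in\mathcal V$, define the optimal value, the regret and the least regret:
$$
\Phi(v)=\sup_\pi\{\langle v,\mu^\pi\rangle-c(\pi)\},\qquad
\Delta(\pi,v)=\Phi(v)-\langle v,\mu^\pi\rangle+c(\pi),\qquad
\underline\Delta(\pi)=\inf_{v\in\mathcal V}\Delta(\pi,v).
$$
Then $0\le\underline\Delta(\pi)\le\mathcal E(\pi)=\Delta(\pi,f(\mu^\pi))\le\Omega$.

Lemmas 1 and 2 show that $\Phi$ is smooth, and Lemma 3 derives two inequalities for the regret. Lemma 4 handles the supervised step. Lemma 5 gives the recursion for one iteration.

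### B.1 Smoothness of the optimal value

Fix a time and drop it from the notation. Call $w:\mathbb R^d\to\mathbb R$ *$\omega$-Lipschitz along $B$* if $|w(z+Bu)-w(z)|\le\omega|u|$ for all $z,u$. For a bounded Borel function $Q$ that is Lipschitz along $B$, put
$$
U[Q](z)=\max_{a\in\mathcal A}\{Q(z+Ba)-\ell(a)\}.
$$
The objective is Borel in $z$ and continuous in $a$, and $\mathcal A$ is compact. Hence $U[Q]$ is Borel and has a Borel maximizer (Aliprantis and Border, 2006, Theorem 18.19).

**Lemma 1.** *Let $Q,w$ be bounded, Borel and Lipschitz along $B$, with constant $\omega$ for $w$. If $\ell$ satisfies Assumption 2 and $Z$ satisfies (4), then*
$$
\mathbb E\big(U[Q+w]+U[Q-w]-2U[Q]\big)(Z)\le\frac{n(1+\kappa R)}{\lambda}\,\omega^2 .
$$

*Proof.* For $\tau>0$ and $s\in[-1,1]$, let $Q_s=Q+sw$ and
$$
U_s^\tau(z)=\tau\log\frac1{|\mathcal A|}\int_{\mathcal A}e^{(Q_s(z+Ba)-\ell(a))/\tau}\,da .
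$$
Let $q$ be the probability density on $\mathcal A$ proportional to the integrand, and let $\bar a(z)\in\mathcal A$ be its mean. Differentiating twice in $s$ gives
$$
\partial_s^2U_s^\tau(z)=\frac1\tau\operatorname{Var}_q\big(w(z+Ba)\big)\le\frac{\omega^2}\tau\,\mathbb E_q|a-\bar a|^2. \tag{6}
$$

For each $z$, the gradient $\theta(a)=\nabla_a[Q_s(z+Ba)]$ exists almost everywhere and is bounded uniformly in $z$. By dominated convergence, $u\mapsto\bar a(z+Bu)$ has bounded partial derivatives, uniformly in $z$, and
$$
S(z):=\operatorname{div}_u\bar a(z+Bu)\big|_{u=0}=\frac1\tau\mathbb E_q[(a-\bar a)\cdot\theta(a)].
$$

Apply the divergence theorem on $\mathcal A$ to the Lipschitz field $(a-\bar a)q(a)$. Its outward flux is nonnegative, because $\mathcal A$ is convex and contains $\bar a$. Therefore
$$
0\le n+\frac1\tau\mathbb E_q\big[(a-\bar a)\cdot(\theta(a)-\nabla\ell(a))\big].
$$
If $a'$ is an independent copy of $a$, strong convexity gives
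$$
\mathbb E_q[(a-\bar a)\cdot\nabla\ell(a)]=\tfrac12\mathbb E\big[(a-a')\cdot(\nabla\ell(a)-\nabla\ell(a'))\big]\ge\lambda\,\mathbb E_q|a-\bar a|^2 .
$$
Combining these relations with (6), we obtain
$$
\partial_s^2U_s^\tau(z)\le\frac{\omega^2}{\lambda}\big(n+S(z)\big).
$$

Each coordinate $\bar a_j$ is bounded by $R$. By (4), its difference quotients at $Z$ in the direction $Be_j$ have expectation at most $\kappa R$. Dominated convergence gives $\mathbb ES(Z)\le n\kappa R$, so
$$
\mathbb E\,\partial_s^2U_s^\tau(Z)\le n(1+\kappa R)\omega^2/\lambda .
$$
Integrating against $1-|s|$ over $[-1,1]$ bounds $\mathbb E(U_1^\tau+U_{-1}^\tau-2U_0^\tau)(Z)$ by the same quantity.

Finally, $U_s^\tau\to U[Q_s]$ pointwise and boundedly as $\tau\to0$, since the objective is continuous in $a$ and $\mathcal A$ is the closure of its interior. This proves the lemma. ∎

**Lemma 2.** *Under Assumptions 1 and 2, the supremum defining $\Phi$ is attained, and for all $v,h\in\mathcal V$,*
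$$
\Phi(v+h)+\Phi(v-h)-2\Phi(v)\le M\|h\|_*^2 .
$$

*Proof.* Let $v^\pm=v\pm h$ and $v^0=v$. For $j\in\{-,0,+\}$, define
$$
V_{N_T}^j=v_{N_T}^j-\min\ell_{N_T},\qquad Q_t^j=P_tV_{t+1}^j,\qquad V_t^j=v_t^j+U_t[Q_t^j]\circ b_t .
$$
These functions are bounded and Borel, and $Q_t^j$ is Lipschitz along $B_t$ by Assumption 1(a). By dynamic programming, $\Phi(v^j)=\int V_0^j\mu_0$, and Borel maximizers form an optimal policy.

*First differences.* Put $\psi_t=(V_t^+-V_t^-)/2$. For $t<N_T$ put $w_t=(Q_t^+-Q_t^-)/2=P_t\psi_{t+1}$, and let $w_{N_T}=0$. Since $U_t$ is nonexpansive in the supremum norm, $\sup|\psi_t-h_t|\le\sup|w_t|$. Hence
$$
\sup|w_t|\le H\|h_{t+1}\|_*+\sup|w_{t+1}|,
$$
and so
$$
\|\psi_{t+1}\|_*\le\|h_{t+1}\|_*+H\sum_{s>t+1}\|h_s\|_*\le H\|h\|_* . \tag{7}
$$
By Assumption 1(a), $w_t$ is $\omega$-Lipschitz along $B_t$ with $\omega=\kappa H\|h\|_*$.

*Second differences.* Put $D_t=V_t^++V_t^--2V_t^0$, so that $D_{N_T}=0$. Let
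$$
\bar Q_t=\tfrac12(Q_t^++Q_t^-)=Q_t^0+\tfrac12P_tD_{t+1},
$$
and let $\hat a_t(x)$ be a Borel maximizer for $U_t[\bar Q_t]$ at $z=b_t(x)$. Using this action as a competitor for $U_t[Q_t^0](z)$ gives
$$
2U_t[\bar Q_t](z)-2U_t[Q_t^0](z)\le P_tD_{t+1}(z+B_t\hat a_t(x)).
$$
Consequently,
$$
D_t(x)\le\big(U_t[\bar Q_t+w_t]+U_t[\bar Q_t-w_t]-2U_t[\bar Q_t]\big)(z)+P_tD_{t+1}(z+B_t\hat a_t(x)).
$$

Take expectations along the trajectory of the policy $\hat a$. The law of $x_t$ is $\mu_0$ or a mixture of the laws $P_{t-1}(\cdot|y)$, so $b_t(x_t)$ satisfies (4). Lemma 1 gives
$$
\mathbb ED_t(x_t)\le n(1+\kappa R)\omega^2/\lambda+\mathbb ED_{t+1}(x_{t+1}).
$$
Summing over $t<N_T$ proves the claim. ∎

**Lemma 3.** *For all policies $\pi,\pi'$ and all $v,v'\in\mathcal V$,*
$$
\big|\sqrt{\Delta(\pi,v)}-\sqrt{\Delta(\pi,v')}\big|\le\sqrt{M/2}\,\|v-v'\|_*, \tag{8}
$$
$$
\|\mu^\pi-\mu^{\pi'}\|\le\sqrt{2M}\Big(\sqrt{\Delta(\pi,v)-\underline\Delta(\pi)}+\sqrt{\Delta(\pi',v)-\underline\Delta(\pi')}\Big). \tag{9}
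$$

*Proof.* Fix $h\in\mathcal V$, and put $K=M\|h\|_*^2$ and $\phi_\pi(s)=\Delta(\pi,v+sh)$. This function is finite and convex on $\mathbb R$. By Lemma 2, $\phi_\pi(s)-Ks^2/2$ is midpoint concave, hence concave. Thus $\phi_\pi$ is differentiable, and for all $r,s$,
$$
\underline\Delta(\pi)\le\phi_\pi(s+r)\le\phi_\pi(s)+r\phi_\pi'(s)+Kr^2/2 .
$$
Minimizing over $r$ gives $\phi_\pi'(s)^2\le2K(\phi_\pi(s)-\underline\Delta(\pi))$.

It follows that $\sqrt{\phi_\pi}$ is $\sqrt{K/2}$-Lipschitz. Taking $h=v'-v$ gives (8). Moreover, $\langle h,\mu^{\pi'}-\mu^\pi\rangle=\phi_\pi'(0)-\phi_{\pi'}'(0)$. Taking the supremum over $\|h\|_*\le1$ gives (9). ∎

### B.2 Propagation of errors

**Lemma 4.** *Let $\epsilon=\max_t\int W_1(\pi_t(\cdot|x),\pi'_t(\cdot|x))\mu_t^\pi(x)\,dx$. Then*
$$
\|\mu^\pi-\mu^{\pi'}\|\le L_{MF}\,\epsilon,\qquad \mathcal E(\pi')\le\mathcal E(\pi)+C_{sl}\,\epsilon .
$$

*Proof.* Write $\mu,\mu'$ for the two flows and $P_{x,a}=P_t(\cdot|b_t(x)+B_ta)$. Then
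$$
\mu_{t+1}-\mu'_{t+1}=\iint P_{x,a}\,(\pi_t-\pi_t')(da|x)\,\mu_t(x)dx+\iint P_{x,a}\,\pi'_t(da|x)\,(\mu_t-\mu'_t)(x)dx .
$$
The first term has norm at most $\kappa\epsilon$ by Assumption 1(a). The second has $L^1$ norm at most $\|\mu_t-\mu_t'\|_{L^1}$ and norm at most $H\|\mu_t-\mu_t'\|_{L^1}$. Induction gives $\|\mu_t-\mu_t'\|_{L^1}\le t\kappa\epsilon$. Hence $\|\mu_{t+1}-\mu'_{t+1}\|\le(1+Ht)\kappa\epsilon\le L_{MF}\epsilon$.

The oscillation of $\ell_t$ is at most $2RL_\ell$. The same decomposition therefore gives
$$
|c(\pi)-c(\pi')|\le(N_T+1)L_\ell(1+RL_{MF})\epsilon .
$$
Since $\Delta(\pi',\cdot)$ is $2H$-Lipschitz for $\|\cdot\|_*$,
$$
\mathcal E(\pi')\le\Delta(\pi',f(\mu))+2HL\|\mu-\mu'\|\le\mathcal E(\pi)+(F+2HL)\|\mu-\mu'\|+|c(\pi)-c(\pi')| .
$$
This is the second claim. ∎

The next lemma is where the amplification in (1) is avoided. A response far from the current average increases the least regret $\underline\Delta$ of the averaged policy. This increase offsets the error terms in the recursion for the exploitability. Put
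$$
g_k=\mathcal E(\Pi_k),\qquad Y_k=2g_k-\underline\Delta(\Pi_k),\qquad \delta_k=\Delta(\pi_k^*,f(\bar\mu_{k-1})).
$$
Note that $g_k\le Y_k\le2\Omega$.

**Lemma 5.** *If $k\ge2$, $\gamma_k\le1/2$ and $8\chi^2\gamma_k\le1$, then*
$$
Y_k\le(1-\gamma_k)Y_{k-1}+\Lambda\gamma_k\delta_k .
$$

*Proof.* Write $\gamma=\gamma_k$, $\pi=\pi_k^*$, $v=f(\bar\mu_{k-1})$, $v^+=f(\bar\mu_k)$ and $D=\|\mu^\pi-\bar\mu_{k-1}\|$. By (3), for every $h\in\mathcal V$,
$$
\Delta(\Pi_k,h)=(1-\gamma)\Delta(\Pi_{k-1},h)+\gamma\Delta(\pi,h). \tag{10}
$$

*Upper bound on $g_k$.* Since $\bar\mu_k-\bar\mu_{k-1}=\gamma(\mu^\pi-\bar\mu_{k-1})$, monotonicity gives
$$
\Delta(\Pi_{k-1},v^+)-\Delta(\pi,v^+)=g_{k-1}-\delta_k+\langle v^+-v,\mu^\pi-\bar\mu_{k-1}\rangle\le g_{k-1}-\delta_k .
$$
By (10), $g_k\le\Delta(\pi,v^+)+(1-\gamma)(g_{k-1}-\delta_k)$. Since $\|v^+-v\|_*\le L\gamma D$, inequality (8) gives
$$
\Delta(\pi,v^+)\le\delta_k+\gamma LD\sqrt{2M\delta_k}+\tfrac12\gamma^2ML^2D^2 .
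$$
Young's inequality gives $LD\sqrt{2M\delta_k}\le8\chi^2\delta_k+D^2/(16M)$. The step condition gives $\gamma ML^2/2\le1/(16M)$. Therefore
$$
g_k\le(1-\gamma)g_{k-1}+\gamma(1+8\chi^2)\delta_k+\frac{\gamma D^2}{8M}. \tag{11}
$$

*Lower bound on $\underline\Delta(\Pi_k)$.* Fix $h\in\mathcal V$, and let $A=\Delta(\Pi_{k-1},h)-\underline\Delta(\Pi_{k-1})$ and $A'=\Delta(\pi,h)$. By (9) and Cauchy–Schwarz,
$$
D^2\le2M(\sqrt A+\sqrt{A'})^2\le\frac{2M}{\gamma(1-\gamma)}\big((1-\gamma)A+\gamma A'\big).
$$
Insert this into (10), take the infimum over $h$, and use $\gamma\le1/2$:
$$
\underline\Delta(\Pi_k)\ge(1-\gamma)\underline\Delta(\Pi_{k-1})+\frac{\gamma D^2}{4M}. \tag{12}
$$

Subtracting (12) from twice (11) cancels $D^2$ and proves the lemma. ∎

### B.3 Proof of Theorem 1

*Bound on $g_k$.* By Assumption 3 and Lemma 4,
$$
\|f(\bar G_{k-1})-f(\bar\mu_{k-1})\|_*\le L(\epsilon_{cnf}^{k-1}+L_{MF}\epsilon_{sl}^{k-1}).
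$$
Since $\epsilon_{br}^k=\Delta(\pi_k^*,f(\bar G_{k-1}))$, inequality (8) gives $\delta_k\le\xi_k$.

Let $\gamma_k=1/k$ and $k_0=\max\{1,\lfloor8\chi^2\rfloor\}$, so that $2k_0\le\Lambda$. For $k\le k_0$ we have $kY_k\le\Lambda\Omega$. For $k>k_0$, Lemma 5 gives
$$
kY_k\le(k-1)Y_{k-1}+\Lambda\xi_k .
$$
Hence $g_k\le Y_k\le\mathcal B_k$ for all $k$. For constant $\gamma\le1/\Lambda$, Lemma 5 applies at every $k\ge2$. Iterating from $Y_1\le2\Omega$ again gives $g_k\le\mathcal B_k$.

*Part (i).* Apply Lemma 4 with $\pi=\Pi_k$ and $\pi'=\bar\pi_k$.

*Part (ii).* By (9), $\|\mu^{\pi_{k+1}^*}-\bar\mu_k\|\le\sqrt{2M}(\sqrt{\delta_{k+1}}+\sqrt{g_k})$. Then (8) gives
$$
\sqrt{\mathcal E(\pi_{k+1}^*)}\le\sqrt{\delta_{k+1}}+\chi\big(\sqrt{\delta_{k+1}}+\sqrt{g_k}\big).
$$
Squaring proves (ii).

*Existence, uniqueness and part (iii).* For two policies, put $v=f(\mu^\pi)$ and $v'=f(\mu^{\pi'})$. By monotonicity,
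$$
\Delta(\pi,v')+\Delta(\pi',v)=\mathcal E(\pi)+\mathcal E(\pi')+\langle v-v',\mu^\pi-\mu^{\pi'}\rangle\le\mathcal E(\pi)+\mathcal E(\pi').
$$
By (9), $\|\mu^\pi-\mu^{\pi'}\|^2\le4M(\Delta(\pi,h)+\Delta(\pi',h))$ for every $h$. Averaging over $h=v$ and $h=v'$ yields
$$
\|\mu^\pi-\mu^{\pi'}\|^2\le4M\big(\mathcal E(\pi)+\mathcal E(\pi')\big). \tag{13}
$$

An error-free run exists by Lemma 2, and along it $g_k\to0$. By (13), its flows $\bar\mu_k$ are Cauchy, so they converge to a flow $\mu^*$. Let $\pi^*$ be optimal for $f(\mu^*)$. Inequality (8) gives $\Delta(\Pi_k,f(\mu^*))\to0$, and then (9) gives $\bar\mu_k\to\mu^{\pi^*}$. Thus $\mu^{\pi^*}=\mu^*$, and $(\mu^*,\pi^*)$ is an equilibrium. Uniqueness of the flow and part (iii) follow from (13). ∎

## Appendix C. Details of the examples

### C.1 Common facts on the planar games

Take $p=H=1$. Translating the uniform density on the unit disc by $u$ changes it by at most $2|u|$ in $L^1$. So Assumption 1 holds with $\kappa=2$.

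The map $T$ is $1$-Lipschitz and bounded by $4$. Hence the Lipschitz bound in Assumption 3 holds with $\mathsf d=d_{N_T}$ and $L=32|\zeta|$. Also,
$$
\langle f(\mu)-f(\mu'),\mu-\mu'\rangle=\operatorname{Re}\zeta\,\sum_t\Big|\int T\,d(\mu_t-\mu'_t)\Big|^2,
$$
so the game is monotone exactly when $\operatorname{Re}\zeta\le0$. For $\ell=|a|^2/2$ we have $M=24$ and $\chi=768|\zeta|$.

All policies below play the optimal action $0$ at time $1$, and their first action $a$ is independent of $x_0$. All flows below are supported where $T$ is the identity. The *mean* of a flow refers to time $1$, so the mean of $\mu^\pi$ is $\mathbb Ea$. Against a flow of mean $m$, the payoff (5) is, up to a term independent of the policy,
$$
\mathbb E[a\cdot(\zeta m)-\ell(a)]. \tag{14}
$$

Each $\pi_k^*$ plays a deterministic first action $\alpha_k$. Then $\Pi_k$ chooses uniformly among $\alpha_1,\dots,\alpha_k$, so it is also the unweighted average of the policies. Its mean is $m_k=\frac1k\sum_{i\le k}\alpha_i$.

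### C.2 Proof of Theorem 2

**(a)** Take $\zeta=-1$ and $\ell=|a|^2/2$. All actions will be real. Let $\bar G_0$ be the flow of the action $-1/2$, and let $\alpha_1=1/2$ be the exact response.

Suppose $|m_k|\le1/2$, and choose $s\in\{\pm1\}$ with $m_k=s|m_k|$. Define the next objects as follows.

- The policy $\bar\pi_k$ plays $s$ with probability $\sigma_k/8$ and follows $\Pi_k$ otherwise. Then $\epsilon_{sl}^k\le\sigma_k/4$.
- The flow $\bar G_k$ is $\mu^{\bar\pi_k}$ with its time-$1$ law translated by $s\eta_k/8$. Then $\epsilon_{cnf}^k\le\eta_k/8$. Its mean is $sr_k$, where
$$
r_k=|m_k|+\frac{\sigma_k}8(1-|m_k|)+\frac{\eta_k}8\in\Big[\frac{\sigma_k}{16}+\frac{\eta_k}8,\ \frac34\Big].
$$
- The response is $\alpha_{k+1}=-s(r_k+\sqrt{\beta_{k+1}}/8)$. It is admissible, and $\epsilon_{br}^{k+1}=\beta_{k+1}/128$.

Since $m_k\alpha_{k+1}\le0$, we have $|m_{k+1}|\le\max\{|m_k|,1/(k+1)\}\le1/2$. So the construction continues indefinitely. Moreover, $\alpha_1^2=1/4$ and
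$$
\alpha_i^2\ge(\beta_i+\sigma_{i-1}^2+\eta_{i-1}^2)/256\qquad(i\ge2).
$$
By (14), a policy with mean $m$ has exploitability $\frac32m^2+\frac12\mathbb Ea^2$. Therefore
$$
e_k^{\rm true}\ge\frac{\sigma_k}{16}+\frac7{16k}\sum_{i=1}^k\alpha_i^2\ge\frac7{4096}\mathcal R_k\ge\frac1{600}\mathcal R_k .
$$

**(b)** Take $\zeta=\mathrm i\vartheta$ and $\ell=|a|^2/2$. Let $\varrho=\sqrt{2\beta}$, and assume $\varrho\le1/(1+2\vartheta)$. Start from the flow of the action $0$, and play $\alpha_k=0$ for $k\le k_1:=\lceil1+\vartheta^2\rceil$. For $k\ge k_1$, choose a unit vector $u_k$ with $m_k=|m_k|u_k$ and put
$$
\alpha_{k+1}=\mathrm i\vartheta m_k+\varrho u_k .
$$
With $\gamma=1/(k+1)$,
$$
|m_{k+1}|^2=\big((1-\gamma)|m_k|+\gamma\varrho\big)^2+\gamma^2\vartheta^2|m_k|^2 .
$$
If $|m_k|\le2\varrho$, the right side is at most $\varrho^2\big(4-4\gamma+\gamma^2(1+4\vartheta^2)\big)\le4\varrho^2$. So $|m_k|\le2\varrho$ for all $k$. The actions are therefore admissible, the exact response is $\mathrm i\vartheta m_k$, and the regret of $\alpha_{k+1}$ is $\beta$.

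The same identity gives $(k+1)|m_{k+1}|\ge k|m_k|+\varrho$, so $\liminf_k|m_k|\ge\varrho$. The claim follows from
$$
e_k^{\rm true}=\tfrac12\mathbb E|a-\mathrm i\vartheta m_k|^2\ge\tfrac12(1+\vartheta^2)|m_k|^2 . \qquad\blacksquare
$$

### C.3 Proof of Proposition 3

In all three games, $|J(\pi,\mu)-J(\pi,\mu')|\le8|\zeta|\,d_{N_T}(\mu,\mu')$. Coupling the first actions and using $\mu_0\le1$ gives $d_{N_T}(\mu^\pi,\mu^{\pi'})\le d_\Pi(\pi,\pi')$.

The maximizer in (14) is unique. It vanishes for $m=0$ and is not parallel to $m$ otherwise. Hence the only equilibrium plays $0$. We start the error-free run from the flow of the action $1$.

**(a)** If $|m|\ge1/2$, then $|\zeta m|>1$, and the best response is $\frac{1+\mathrm i}{\sqrt2}\,m/|m|$. Its components along $m$ and orthogonal to $m$ both equal $1/\sqrt2$. The first fact gives $|m_k|\ge1/2$ for all $k$ by induction. The second, together with strong concavity of (14), gives
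$$
e_k^{\rm true}\ge\tfrac12\mathbb E|a-\alpha_{k+1}|^2\ge\tfrac12|m_k-\alpha_{k+1}|^2\ge\tfrac14 .
$$

**(b)** For $0<|m|\le1$, the best response is $\mathrm im|m|^{-4/5}$, with value $\frac56|m|^{6/5}$. The population's own payoff in (14) is $-\mathbb E\ell(a)\le0$. Put $S_k=|km_k|^2$. Then $S_1=1$, and by orthogonality
$$
S_{k+1}=S_k+S_k^{1/5}k^{-2/5}.
$$
If $S_k\ge k^{3/4}$, then $S_{k+1}\ge k^{3/4}+k^{-1/4}\ge(k+1)^{3/4}$. Thus $|m_k|\ge k^{-5/8}$ for all $k$, and $e_k^{\rm true}\ge\frac56k^{-3/4}$.

**(c)** We have $\mathbb E|a+\varepsilon|^2/2=|a|^2/2+\text{const}$. The two added terms therefore cancel in (14), and the run is that of (b). The cost is now strongly convex, while $b_0\equiv0$ violates (4). ∎

### C.4 Proof of Proposition 4

Take $p=2$, so that at each time both $\|\cdot\|$ and $\|\cdot\|_*$ are the $L^2[0,1]$ norm. The transition densities, and hence all generated flows, are bounded by $10$. We may take $H=\sqrt{10}$ and $\lambda=2C_3$. Assumption 3 holds on bounded densities with $L=(N_T+1)C_2$. Assumption 1(a) holds in $L^1$ with $\kappa=10$. Two steps of Appendix B need to be replaced.

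*Smoothness.* Let $\psi$ be bounded, let $\tilde\psi$ be its extension by reflection, and let $w=P_t\psi$. Then $w$ is Lipschitz, with $w'(y)=5(\tilde\psi(y+0.1)-\tilde\psi(y-0.1))$ almost everywhere. The function $\Gamma(y)=\int_{-0.3}^y(w')^2$ is Lipschitz and nondecreasing, and $\Gamma(1.3)\le200\|\psi\|_{L^2}^2$. By Cauchy–Schwarz,
$$
(w(y)-w(y'))^2\le(y-y')(\Gamma(y)-\Gamma(y')).
$$
Use the notation of Lemma 1. Writing variances and covariances with an independent copy, strong convexity gives
$$
\lambda\operatorname{Var}_q(w(z+a))\le\operatorname{Cov}_q(\Gamma(z+a),\ell'(a)).
$$

Put $\bar\Gamma(z)=\mathbb E_q\Gamma(z+a)$, which is Lipschitz on $[0,1]$. Integrate the $a$-derivative of $(\Gamma(z+a)-\bar\Gamma(z))q(a)$ over $\mathcal A$. The boundary term is nonnegative because $\Gamma$ is nondecreasing. Hence
$$
\frac1\tau\operatorname{Cov}_q(\Gamma,\ell')\le\mathbb E_q\Gamma'+\frac1\tau\operatorname{Cov}_q(\Gamma,\theta)=\bar\Gamma'(z).
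$$
It follows that $0\le\lambda\,\partial_s^2U_s^\tau\le\bar\Gamma'$. If $Z\in[0,1]$ has density at most $10$, then
$$
\mathbb E\,\partial_s^2U_s^\tau(Z)\le\frac{10}\lambda\big(\bar\Gamma(1)-\bar\Gamma(0)\big)\le\frac{2000}{\lambda}\|\psi\|_{L^2}^2 .
$$
Use this bound and (7) in place of Lemma 1. Lemma 2 then holds with $M=2\cdot10^4N_T/\lambda$, and Lemmas 3 and 5 follow unchanged.

*Supervised step.* The $L^1$ induction in Lemma 4 gives $\max_t\|\mu_t^{\bar\pi_k}-\bar\mu_{k,t}\|_{L^1}\le10N_T\epsilon_{sl}^k$. Both densities are at most $10$, so $\|\mu^{\bar\pi_k}-\bar\mu_k\|^2\le100N_T\epsilon_{sl}^k$. By (8),
$$
\delta_k\le C\big(\epsilon_{br}^k+\epsilon_{sl}^{k-1}+(\epsilon_{cnf}^{k-1})^2\big).
$$

The density bound also gives $|\Delta(\pi,v)-\Delta(\pi,v')|\le10\sum_t\|v_t-v'_t\|_{L^1}$. The coupling $f$ is uniformly bounded on generated flows and Lipschitz from $L^1$ to $L^1$. The last step of Lemma 4 therefore yields $e_k^{\rm true}\le g_k+C\epsilon_{sl}^k$. Summing Lemma 5 as in Appendix B.3 completes the proof. ∎
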